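# Limits of Graph Reduction in Adversarial Patrolling: Sharp Speed Thresholds on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for patrolling against an observing intruder often begin by shrinking the environment. Basilico, Gatti and Amigoni delete every vertex that lies on no shortest path between two targets, arguing that visits to such vertices are dominated. We show that this deletion can hand the intruder a sure attack, and we measure the damage by the speed-up $c$ that the patroller needs to compensate. Consider undirected graphs in which all $k$ targets can be protected with positive probability. There the threshold is exactly $1+1/\sqrt2$. Below it all protection of a target can be lost, and above it a constant fraction of every capture probability survives. If the patroller may decide only at targets, the threshold is exactly $1+\sqrt2$.

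We then ask how far any deletion rule can improve on undirected graphs. For $c<3/2$, a rule may have to keep $n^{\Omega(1)}$ of the $n$ vertices, even with $k$ and the penetration times fixed. For $3/2<c<2$, we give a rule that keeps polynomially many paths and a lower bound that matches it within a factor $O(k)$. The exponent of $k$ is $\ln(4/3)/(2c-3)+O(1)$.

## 1. Introduction

In adversarial patrolling, a robot walks on a graph while an intruder watches it. The intruder knows the robot's strategy and chooses when and where to attack. An attack on a target $t$ takes $d(t)$ turns, and it is stopped if the robot reaches $t$ in time. Realistic maps have many more vertices than targets, so it is natural to discard most of the map before computing a strategy. In this paper we study how much can be discarded.

### 1.1. Reductions of Game Theoretical Patrolling Models

Basilico, Gatti and Amigoni [1] consider two reductions. The first keeps only the targets and the distances between them. They prove that it is exact for deterministic patrols and observe that it can hurt randomized ones [1, Propositions 3.1 and 4.2]. The second keeps the vertices of all shortest paths between targets, and is presented as lossless for randomized patrols [1, Section 4.2.2]. Reductions and abstractions are developed further in [2, 3].

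Other parts of this framework have since been revised. Deterministic patrolling is PSPACE-complete [4], and no finite history length need be optimal [5]. Recent algorithms optimize finite-memory strategies on graphs whose long edges, once entered, must be completed [6, 7]. We know of no earlier worst-case analysis of the two reductions.

The difficulty with shortest paths is that the intruder can attack while the robot is between targets. Join three targets pairwise by corridors of length $2s-1$, and join each of them to a junction by a corridor of length $s$. No shortest path between targets uses the junction. Yet every point of its corridors is within $2s$ of all three targets, while the middle of a direct corridor is about $3s$ from one of them. Thus every retained vertex needs its own routes to the targets, and the vertices of those routes need routes in turn.

### 1.2. Main Original Contributions

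Following the resource augmentation method of [8], we compare a patroller on the full graph with a faster patroller on the reduced graph.

- We determine the exact speed thresholds of both reductions of [1] on undirected graphs, for equal and for arbitrary penetration times. In particular, the dominance claim of [1] is false.
- We prove that below speed $3/2$ no subgraph of size bounded in terms of the number of targets and the penetration times is always adequate, even on undirected graphs.
- We give a reduction for undirected graphs that preserves a constant fraction of the capture probabilities at every speed above $3/2$. For speeds below $2$, its worst-case size is optimal within a factor $O(k)$.

### 1.3. Structure of the Paper

Section 2 defines the problem and states the results. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 treats lossless reductions and directed graphs, and Section 6 concludes.

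## 2. Problem Formulation and Overview of the Main Results

### 2.1. Patrolling Setting

A *setting* is a finite graph $G$ with $n$ vertices, a set $T$ of $k\ge2$ targets, and positive integer penetration times $d(t)$. Settings are undirected unless stated otherwise. In each turn the patroller crosses one edge or waits. We write $d_{\min}$ and $d_{\max}$ for the extreme penetration times, and we fix a target $o$ with $d(o)=d_{\min}$.

A *strategy* $\sigma$ is a probability distribution on infinite walks $X_0,X_1,\dots$, so it may use arbitrary memory. At *speed* $c\ge1$, the patroller makes $\lfloor c\,d(t)\rfloor$ moves during an attack on $t$. Its guaranteed capture probability is

$$p_t^c(\sigma)=\inf_h\ \Pr\big[t\in\{X_{i+1},\dots,X_{i+\lfloor c\,d(t)\rfloor}\}\ \big|\ (X_0,\dots,X_i)=h\big],$$

where $h$ ranges over the histories of positive probability.

A strategy is *covering* if $p_t^1(\sigma)>0$ for all $t$. A setting is *coverable* if it has a covering strategy. A strategy is *exposed at speed $c$* if the conditional probability above is zero for some $h$ and $t$, that is, if the intruder has a sure attack. In the utility model of [1], a covering strategy keeps the intruder out when the capture penalty is large enough. No penalty does so for an exposed strategy.

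A graph $H$ containing $T$ is *$c$-safe* if

$$\operatorname{dist}_H(u,t)\le c\,d(t)\qquad\text{for all vertices } u \text{ of } H \text{ and all } t\in T.$$

If a strategy is not exposed at speed $c$, then the vertices and edges that it uses with positive probability form a $c$-safe subgraph.

### 2.2. Reductions

The *shortest-path reduction* $G_r$ of [1] has two steps.

1. Delete every vertex $u$ with $\operatorname{dist}(u,t)>d(t)$ for some target $t$.
2. In the remaining graph, delete every vertex that lies on no shortest path between two targets.

The *target reduction* $G'$ joins each ordered pair of distinct targets $a,b$ by a private one-way corridor of length $\operatorname{dist}_G(a,b)$. The patroller decides, and may wait, only at targets.

In a coverable setting, repeating Step 1 with recomputed distances ends in the largest 1-safe subgraph, which we call $G^*$. Every covering strategy stays in $G^*$. By symmetry, targets satisfy $\operatorname{dist}_{G^*}(a,b)\le\min\{d(a),d(b)\}$.

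We judge a reduction on a class of settings as follows.

- It *works at speed $c$* if there is $\kappa>0$, depending only on $c$, such that for every covering strategy $\sigma$ on a setting of the class, some strategy $\tau$ on the reduced graph has $p_t^c(\tau)\ge\kappa\,p_t^1(\sigma)$ for all $t$.
- It *fails at speed $c$* if, for some coverable setting of the class, every strategy on the reduced graph is exposed at speed $c$.

It has *threshold* $c^*$ if it fails for all $1\le c<c^*$ and works for all $c>c^*$.

### 2.3. Summary of the Main Results

**Theorem 2.1.** *On undirected settings the two reductions have the following thresholds.*

| Reduction | Equal penetration times | Arbitrary penetration times |
|---|---|---|
| $G_r$ | $3/2$ | $1+1/\sqrt2$ |
| $G'$ | $2$ | $1+\sqrt2$ |

The next two theorems show how far these reductions can be improved.

**Theorem 2.2.** *Let $1\le c<3/2$. There are constants $k$, $d$ and $\gamma>0$, and undirected settings with arbitrarily large $n$ and with $k$ targets of penetration time $d$, such that:*

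*(a) a Markovian strategy has $p_t^1\ge1/(\mathrm e kd)$ for all $t$;*

*(b) every strategy that is not exposed at speed $c$ uses at least $n^\gamma$ vertices.*

**Theorem 2.3.** *Fix $3/2<c<2$ and let*

$$r(c)=1+\left\lceil\frac{\ln(2/c)}{\ln(2c-2)}\right\rceil=\frac{\ln(4/3)}{2c-3}+O(1).$$

*(a) For arbitrarily large $k$ there are coverable undirected settings, with $d_{\max}$ depending only on $c$, in which every strategy that is not exposed at speed $c$ uses $\Omega_c(k^{r(c)})$ vertices.*

*(b) On undirected settings there is a polynomial-time reduction that works at speed $c$ and keeps a union of $O_c(k^{r(c)+1})$ paths, each of length at most $2d_{\min}$.*

## 3. Finding Settings That Resist Reduction

### 3.1. Related Works

Distances between $k$ terminals are preserved by $O(k^2)$ paths, and by a minor with $O(k^4)$ vertices [9]. The lower bounds for such minors [9] and for Steiner point removal [10] concern distances between terminals only. Safety also constrains every non-terminal that is kept, which is why no comparable size bound holds below speed $3/2$. Our instances are built on the classical wrapped butterfly network [11].

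### 3.2. Butterfly Settings

Fix an even integer $L\ge2$ and an integer $N\ge10L$. Give each target $t$ an integer *level* $\ell(t)\in[L,2L]$, and set $d(t)=\ell(t)+2$.

The non-target vertices are the pairs $(i,x)$ with $i\in\mathbb Z_N$ and $x\in T^{\mathbb Z_N}$. We join $(i,x)$ to $(i+1,y)$ when $x$ and $y$ agree outside cell $i+1$. Call this graph $B$.

The *word* of $(i,x)$ is $x_{i-N+1}\cdots x_i$. A forward move appends any letter and drops the first one. A backward move deletes the last letter and prepends any letter. A vertex whose word ends in $t^{\ell(t)}$ is a *door* of $t$. The graph $G$ consists of $B$ and the targets, each joined to all its doors. Thus $n=Nk^N+k$.

Let $f_a(u)$ be the distance in $B$ from $u$ to the nearest door of $a$. Clearly $f_a(u)\le\ell(a)$. Let $u[e]$ denote the word of $u$ without its last $e$ letters.

Along a walk in $B$, the *height* increases by one at a forward move and decreases by one at a backward move. The *descent* $e$ and the *rise* $g$ of the walk are its initial and its final height, each measured from its minimum height. Their sum is at most the length of the walk. A walk of length at most $2L$ does not rewrite any of the $4L$ cells that end at its minimum height. Hence, for such a walk from $u$ to $v$,

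$$u[e]\text{ and }v[g]\text{ agree in their last }4L\text{ letters.}\tag{1}$$

In particular, if $v$ is a door of $a$ and $g<\ell(a)$, then $u[e]$ ends in $a^{\ell(a)-g}$.

**Lemma 3.1.** *Every butterfly setting has the following properties.*

*(a) It is 1-safe, and a Markovian strategy has $p_t^1\ge1/(\mathrm e k d_{\max})$ for all $t$.*

*(b) Doors of distinct targets $a,b$ are at distance at least $\min\{\ell(a),\ell(b)\}$ in $B$, and $\operatorname{dist}_G(a,b)=\min\{\ell(a),\ell(b)\}+2$.*

*(c) The word of every non-target vertex of $G_r$ ends in $b^{\ell(b)}a^s$ for some $a\ne b$ with $0\le s\le\ell(a)\le\ell(b)$.*

*Proof.* (a) From a target, move to one of its doors. Elsewhere, with probability $1/d_{\max}$, append a uniformly random letter. Otherwise make the default move: enter the target if at a door, and repeat the last letter if not. From any vertex of $B$, appending $t$ and then making at most $\ell(t)$ default moves reaches $t$. This has probability at least $(kd_{\max})^{-1}(1-1/d_{\max})^{d_{\max}-2}\ge1/(\mathrm e kd_{\max})$. Starting from a target costs one more turn.

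(b) By (1), a walk in $B$ of length at most $2L$ from a door of $b$ to a door of $a$ has $g\ge\ell(a)$ or $e\ge\ell(b)$. This gives the lower bound, which is attained by repeatedly appending the letter of smaller level. A path from $a$ to $b$ through a third target has length at least $2L+4$, so it is not shortest.

(c) By (a), Step 1 deletes nothing. Let $\ell(a)\le\ell(b)$. The interior of a shortest path from $b$ to $a$ has length $\ell(a)$. If $g\ge\ell(a)$, it consists of forward moves that append $a$. Otherwise $e=\ell(b)=\ell(a)$, and the reversed path consists of forward moves that append $b$. □

### 3.3. Lower Bounds for the Two Reductions

*Proof of the lower bounds in Theorem 2.1.* Let $\Gamma$ be the graph in which each pair of targets $a,b$ is joined by a private two-way corridor of length $\min\{\ell(a),\ell(b)\}$. We map $G_r$ to $\Gamma$. A target and its doors go to that target. A word ending in $b^{\ell(b)}a^s$ with $0<s<\ell(a)$ goes to the point of corridor $ba$ at distance $s$ from $b$.

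Adjacent vertices have equal or adjacent images. To see this, consider a forward move from $u$ to $v$ in $G_r$. If $v$ ends in $b^{\ell(b)}a^s$ with $0<s<\ell(a)$, then $u$ ends in $b^{\ell(b)}a^{s-1}$. If $v$ is a door of $a$, then by Lemma 3.1(c) either $u$ is a door of $a$ or its image is adjacent to $a$. Consequently, a $c$-safe subgraph of $G_r$ yields a $c$-safe subgraph of $\Gamma$.

Let $H$ be a $c$-safe subgraph of $\Gamma$ or of $G'$. Call a corridor *used* if it lies entirely in $H$. Give the corridor from $a$ to $b$ the *weight* $\min\{\ell(a),\ell(b)\}$, and let $x$ be the largest weight of a used corridor. Suppose there are three targets of level $L$, so that one of them is not an end of this corridor. Measure the distance to that target from the middle of the corridor in $\Gamma$, and from its first interior vertex in $G'$. We obtain

$$\tfrac{x-1}{2}+L\le c(L+2)\ \text{ in }\Gamma,\qquad x+L\le c(L+2)\ \text{ in }G'.\tag{2}$$

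For equal penetration times, take just three targets of level $L$. Then $x=L$, and for large $L$ inequality (2) is false when $c<3/2$ and $c<2$, respectively.

For arbitrary penetration times, take three targets of each level $L,L+1,\dots,2L$. If $c$ is below the claimed threshold and $L$ is large, (2) gives $x<2L$.

We claim that there are a used corridor from $a$ to $b$ of weight $x$, and a target $t\notin\{a,b\}$ of level $x+1$, such that the corridor from $b$ to $t$ is not used. Start with any $a,b,t$ that satisfy the first two conditions. If the corridor from $b$ to $t$ is used, its weight is at least $x$ and hence equals $x$. We then replace $(a,b,t)$ by $(b,t,t')$, where $t'\notin\{b,t\}$ has level $x+1$. The corridor from $t$ to $t'$ has weight $x+1$, so it is not used. This proves the claim.

For this triple, $\operatorname{dist}_H(b,t)\ge2L$ and $\operatorname{dist}_H(a,t)\ge x$. In $\Gamma$, consider the point of corridor $ab$ at distance $L$ from $a$. In $G'$, consider the first interior vertex of that corridor. Their distances to $t$ give

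$$x+L\le c(x+3)\ \text{ in }\Gamma,\qquad x+2L\le c(x+3)\ \text{ in }G'.\tag{3}$$

Eliminating $x$ from (2) and (3) gives $L\le2(c-1)^2L+O(1)$ in $\Gamma$, and $2L\le(c-1)^2L+O(1)$ in $G'$. For large $L$ these are false when $c<1+1/\sqrt2$ and $c<1+\sqrt2$, respectively. Thus the reduced graph has no $c$-safe subgraph, and every strategy on it is exposed. □

### 3.4. Lower Bounds for Arbitrary Subgraphs

Call a vertex $u$ of $B$ *$\ell$-remote* if

$$f_a(u)+\min\{\ell(a),\ell\}\ge3\ell/2\qquad\text{for every target }a.$$

The idea is that a patroller at a remote vertex has no time to reach one target by way of another. It needs a direct route, and for most targets that route contains a new remote vertex.

**Lemma 3.2.** *Let $t$ have even level $\ell\le4L/3$, and let $\beta<2L$. Let $Q$ be a walk in $B$ of length at most $\beta$ from $u$ to a door of $t$. Assume that $t$ is not among the last $2L$ letters of $u$, and that $f_a(u)+\ell(a)\ge\beta$ whenever $\ell(a)<\ell$. Then some initial segment of $Q$ has descent at most $\beta-\ell$, has rise at least $\ell/2$, and ends at an $\ell$-remote vertex whose word ends in $t^{\ell/2}$.*

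*Proof.* Stop $Q$ at its first door of $t$, and normalize its final height to $\ell$. Its descent $e$ is less than $2L$, so $u[e]$ does not end in $t$. By (1) its rise is at least $\ell$, and hence $e\le\beta-\ell$.

For $0\le s<\ell$, let $w_s$ be the last vertex of $Q$ at height $s$. After $w_s$ the walk stays above height $s$. By (1), the word of $w_s$ ends in $t^s$, and $w_s[s]$ agrees with the word of $w_0$ in its last $4L$ letters. The word of $w_0$ does not end in $t$, since otherwise $w_{\ell-1}$ would be an earlier door.

It remains to show that $u'=w_{\ell/2}$ is $\ell$-remote. Fix a target $a$, and take a shortest walk in $B$ from $u'$ to a door of $a$. Let $e'$ be its descent and $g'$ its rise.

- Suppose $a=t$. The final run of $t$ in $u'$ has length exactly $\ell/2$, so (1) gives $e'\ge\ell/2$ or $g'\ge\ell/2$. Thus $f_t(u')\ge\ell/2$.
- Suppose $a\ne t$ and $g'\ge\ell(a)$. Then $f_a(u')+\min\{\ell(a),\ell\}\ge2L\ge3\ell/2$.
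- Suppose $a\ne t$ and $g'<\ell(a)$. Then $u'[e']$ ends in $a^{\ell(a)-g'}$, so $e'\ge\ell/2$. This suffices if $\ell(a)\ge\ell$. Otherwise, note that $e'-\ell/2$ backward moves and $g'$ forward moves lead from $w_0$ to a door of $a$. Also, $w_0$ is within $\beta-\ell$ moves of $u$. Therefore
$$f_a(u')+\ell(a)\ \ge\ \tfrac\ell2+f_a(w_0)+\ell(a)\ \ge\ \tfrac\ell2+f_a(u)-(\beta-\ell)+\ell(a)\ \ge\ \tfrac{3\ell}2.\qquad\square$$

To count the vertices obtained by repeating this step, we show that their words retain the targets chosen on the way. Let $\ell=\ell(t_i)$. We say that $u$ *records* $(t_1,\dots,t_i)$ if:

- $u$ is $\ell$-remote and its word ends in $t_i^{\ell/2}$;
- the letters $t_1,\dots,t_i$ occur in this order among its last $4Li$ letters, where the occurrence of $t_i$ is the one in position $\ell/2$ from the end.

**Lemma 3.3.** *Let $H$ be a $c$-safe subgraph and let $u\in H$ be $\ell'$-remote, where $\ell'\le4L/3$. Let $t$ be a target of even level $\ell\le\ell'$ that is not among the last $2L$ letters of $u$. Suppose that*

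$$c(\ell+2)<\ell+\ell'/2.\tag{4}$$

*Then some vertex of $H$ records $(t)$. If moreover $u$ records $(t_1,\dots,t_i)$, with $\ell(t_i)=\ell'$ and $4L(i+1)\le N$, then that vertex records $(t_1,\dots,t_i,t)$.*

*Proof.* Put $\beta=c(\ell+2)$, so that $\beta<3\ell'/2\le2L$. For every target $a$,

$$f_a(u)+\min\{\ell(a),\ell\}\ge\tfrac{3\ell'}2-(\ell'-\ell)>\beta.$$

The subgraph $H$ has a path of length at most $\beta$ from $u$ to $t$. By this inequality and Lemma 3.1(b), the path meets no other target. Lemma 3.2 therefore applies to it, and gives a vertex $u'\in H$ that records $(t)$.

The walk to $u'$ has length less than $2L$, and its descent is at most $\beta-\ell<\ell'/2$. So it deletes none of the recorded occurrences, and none is dropped from the front of the word. Its rise is at least $\ell/2$, so the last $\ell/2$ letters of $u'$ follow all those occurrences. □

*Proof of Theorem 2.2.* Choose an even $L$ with $c(L+2)<3L/2$. Take $k=60L$ targets of level $L$, and let $N=10Lm$ for an arbitrary $m\ge1$. Part (a) is Lemma 3.1(a).

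Let $H$ be a $c$-safe subgraph. It contains a walk in $B$ from a door of some target $a$ to a door of another. On this walk there is a vertex with $f_a=L/2$, and by Lemma 3.1(b) that vertex is $L$-remote.

Now apply Lemma 3.3 repeatedly with $\ell=\ell'=L$. Each step offers at least $k-2L$ choices of target. Hence at least $(58L)^m$ sequences of length $m$ are recorded in $H$. One vertex records at most $\binom Nm\le(10\mathrm eL)^m$ of them, so $H$ has at least $2^m$ vertices. Since $n\le(2k)^N$, we may take $\gamma=1/(10L\log_2(120L))$. □

*Proof of Theorem 2.3(a).* Let $m=r(c)-1$, so that $(2c-2)^{m-1}<2/c$. Choose $\mu>2c-2$ with $\mu^{m-1}<2/c$. Put

$$\ell_0=2L,\qquad \ell_i=2\lfloor\mu^{m-i}L/2\rfloor\quad(1\le i\le m).$$

Fix an even $L$ so large that $c(\ell_1+2)<2L$, and that (4) holds with $(\ell',\ell)=(\ell_i,\ell_{i+1})$ for $1\le i<m$. In particular, $\ell_1\le4L/3$. Take $k/(m+1)$ targets of each level $\ell_0,\dots,\ell_m$, and let $N=10Lm$.

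Let $H$ be a $c$-safe subgraph, and let $t_0,t_1$ be any targets of levels $\ell_0,\ell_1$. They are joined in $H$ by a path of length at most $\beta=c(\ell_1+2)<2L$, which meets no third target. Its interior starts at a door $u$ of $t_0$. The last $2L$ letters of $u$ are all $t_0$, and Lemma 3.1(b) gives $f_a(u)+\ell(a)\ge2L$ for $a\ne t_0$. So Lemma 3.2 applies. Since the descent is less than $2L$, a letter $t_0$ survives, and some vertex of $H$ records $(t_0,t_1)$.

Lemma 3.3 extends this sequence through the remaining levels, excluding at most $2L$ targets at each step. Thus at least $(k/(m+1)-2L)^{m+1}$ sequences of length $m+1$ are recorded in $H$. One vertex records at most $N^{m+1}$ of them. Since $L$, $m$ and $N$ depend only on $c$, the subgraph $H$ has $\Omega_c(k^{m+1})$ vertices. □

## 4. Finding Small Reduced Settings

### 4.1. Related Works

Distance preservers [12] keep few edges while preserving prescribed distances. Terminal embeddings [13] approximate the distances from terminals to all vertices of the input. In our problem the distances to be controlled depend on the output, because every added path brings new vertices that must be served. The algorithm below makes this process terminate. We then show that safety, together with the short paths between targets, is enough to recover capture probabilities.

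### 4.2. Reduction Algorithm

Let the setting be coverable. Fix $1<\lambda\le\sqrt2$ and put

$$\theta=\frac{\lambda(\lambda+3)}{\lambda^2+\lambda+1},\qquad\rho=(\lambda-1)d_{\min},\qquad S(a,b)=d(a)+\lceil d(a)/\lambda\rceil-2d(b).$$

Then $\lambda\le\theta<2$, and

$$(\lambda+2)\theta=\lambda+3+\theta(1-1/\lambda)\ge2\lambda+2.\tag{5}$$

Call a target $a$ *urgent* if $d(a)<\theta d_{\min}$. In particular, $o$ is urgent.

**Algorithm 1.** Start with an empty graph $H$, and call $\mathrm{Route}(b,a)$ for every target $b$ and every urgent target $a$. The procedure $\mathrm{Route}(u,a)$ does the following.

1. Add to $H$ a shortest path $u=u_0,u_1,\dots,u_j=a$ of $G^*$.
2. For every target $b$ with $\lambda d(b)<d(a)$, and every multiple $i$ of $\lfloor\rho\rfloor+1$ with $0\le i\le\min\{j,S(a,b)\}$, call $\mathrm{Route}(u_i,b)$.

### 4.3. Some Properties of the Algorithm

**Proposition 4.1.** *The graph $H$ is $(1+\lambda/2)$-safe. It is a union of $O_\lambda(k^{1+\lceil\log_\lambda\theta\rceil})$ paths of length less than $2d_{\min}$.*

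*Proof.* All destinations are urgent. Along nested calls their penetration times decrease by factors greater than $\lambda$, so the nesting depth is at most $\lceil\log_\lambda\theta\rceil$. There are at most $k^2$ initial calls, and each call makes at most $k(1+2/(\lambda-1))$ further calls. This proves the size bound.

Write $\varphi=\operatorname{dist}_H$. The initial calls give $\varphi(a,t)\le\min\{d(a),d(t)\}$ for urgent $a$ and every target $t$. Consider a call $\mathrm{Route}(u,a)$. Following its path forward gives, for every target $t$,

$$\varphi(u_i,t)\le d(a)-i+\min\{d(a),d(t)\}.\tag{6}$$

If $\lambda d(t)<d(a)$, then $S(a,t)\ge0$. Going back to the last vertex from which a route to $t$ was added gives

$$\varphi(u_i,t)\le d(t)+\rho+\max\{0,\,i-S(a,t)\}.\tag{7}$$

*An invariant.* We claim that, in every call $\mathrm{Route}(u,a)$, every urgent $t$ with $\lambda d(t)\ge d(a)$ satisfies

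$$\varphi(u,t)\le(\lambda+2)d(t)-d(a)-\min\{d(a),d(t)\}.\tag{8}$$

The right side is at least $d(t)$, so (8) holds for the initial calls. Assume it for $\mathrm{Route}(u,a)$. Consider a child $\mathrm{Route}(u_i,b)$ and an urgent $t$ with $\lambda d(t)\ge d(b)$.

If $d(t)\le d(b)$, then $\mathrm{Route}(u_i,t)$ is also called, so $\varphi(u_i,t)\le d(t)$. If $d(t)>d(b)$, we must show $\varphi(u_i,t)\le(\lambda+2)d(t)-2d(b)$. There are two cases.

- If $\lambda d(t)<d(a)$, this follows from (7), because $i-S(a,t)\le2d(t)-2d(b)$ and $\rho\le(\lambda-1)d(t)$.
- Otherwise $\min\{d(a),d(t)\}\ge\lceil d(a)/\lambda\rceil$. The bound follows by adding $i\le S(a,b)$ to (8).

*Urgent targets.* We now prove $2\varphi(u_i,t)\le(\lambda+2)d(t)$ for every vertex $u_i$ of every call. First let $t$ be urgent. If $\lambda d(t)\ge d(a)$, add (6) to $\varphi(u_i,t)\le i+\varphi(u,t)$ and use (8). If $\lambda d(t)<d(a)$ and $i\le S(a,t)$, then (7) gives $\varphi(u_i,t)\le\lambda d(t)$, which suffices. In the remaining case, adding (6) and (7) gives

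$$2\varphi(u_i,t)\le4d(t)+\rho-\lceil d(a)/\lambda\rceil\le3d(t)+\rho\le(\lambda+2)d(t).$$

*Other targets.* Let $d(t)\ge\theta d_{\min}$. We use $\varphi(u_i,t)\le\varphi(u_i,o)+d_{\min}$, together with (7) or (8) for the target $o$.

- If $d(a)\le\lambda d_{\min}$, then (8) gives $\varphi(u_i,t)\le i+(\lambda+2)d_{\min}-d(a)$. Adding (6) gives $2\varphi(u_i,t)\le(2\lambda+2)d_{\min}$.
- If $d(a)>\lambda d_{\min}$ and $i\le S(a,o)$, then (7) gives the same bound on $2\varphi(u_i,t)$.
- Otherwise (6) and (7) give
$$2\varphi(u_i,t)\le4d_{\min}+\rho+d(a)(1-1/\lambda)\le\big(\lambda+3+\theta(1-1/\lambda)\big)d_{\min}.$$

By (5), each of these bounds is at most $(\lambda+2)\theta d_{\min}\le(\lambda+2)d(t)$. □

### 4.4. From Safe Graphs to Patrolling Strategies

For $0<\delta\le1$, call two targets *close* if their distance in $G^*$ is at most $\delta d_{\min}$.

**Lemma 4.2.** *Let $\sigma$ be a covering strategy on an undirected setting, and let $1\le c_0\le3$. Let $H$ be a $c_0$-safe graph, possibly directed, in which the patroller may wait at targets. Assume that $\operatorname{dist}_H(o,t)\le3d_{\min}$ for every target $t$, and that $\operatorname{dist}_H(a,b)\le\operatorname{dist}_{G^*}(a,b)$ for all close targets $a,b$. Then some strategy $\tau$ on $H$ satisfies*

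$$p_t^{c_0+3\delta}(\tau)\ge\frac{\delta^2}{1100}\,p_t^1(\sigma)\qquad\text{for all }t.$$

*Proof.* Put $p_t=p_t^1(\sigma)$, $q=\lfloor\delta d_{\min}\rfloor+1$ and $m_t=\lceil d(t)/q\rceil$. Let $M$ be a common multiple of the numbers $m_t$.

Cut a random run $X_1,X_2,\dots$ of $\sigma$ into blocks of $q$ vertices, and choose one of the first $M$ blocks uniformly. A *plan* is the ordered list of the targets in that block, or the list $(o)$ if there are none. Any $m_t$ consecutive blocks contain $t$ with probability at least $p_t$. Hence a plan contains $t$ with probability at least $p_t/m_t$.

To execute a plan, the patroller goes to its first target, waiting one turn if it is already there. It then visits the rest of the list and waits. All trips follow shortest paths of $H$.

Any two targets of a plan are close and within distance $q-1$ in $H$, and traversing the list takes at most $q-1$ turns. So, from any starting vertex, each target $t$ of the plan is visited after at least one and at most $c_0d(t)+2(q-1)$ turns. By going through $o$, we also see that the whole execution takes at most $6d_{\min}+q\le Kq$ turns, where $K=\lceil6/\delta\rceil+1\le8/\delta$.

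The strategy $\tau$ starts by waiting at $o$. At each of the times $0,q,2q,\dots$, independently with probability $1/K$, it abandons its current plan and draws a fresh one.

Fix a history and a target $t$. The next such time is at most $q-1$ turns away. Starting from it, group these times into rounds of $K$. A round is *good* if a plan containing $t$ is drawn at its first time and no plan is drawn at its other times. Rounds are good independently of one another and of the history, each with probability at least $p_t/(\mathrm eKm_t)$.

Let $J=\max\{1,\lfloor(m_t-2)/K\rfloor\}$. If the first round is good, $t$ is visited within $c_0d(t)+3(q-1)\le(c_0+3\delta)d(t)$ turns. If round $j$ is good for some $2\le j\le J$, then $t$ is visited within $q-1+(m_t-2)q<d(t)$ turns. Finally, $m_t\le(J+1)K+1\le3JK$. The capture probability is therefore at least

$$1-\exp\Big(-\frac{p_t}{3\mathrm eK^2}\Big)\ge\frac{p_t}{6\mathrm eK^2}\ge\frac{\delta^2p_t}{1100}.\qquad\square$$

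We use the lemma in the following way. Let $H$ be an undirected $c_1$-safe graph with $c_1\le2$. For every close pair of targets, add a path no longer than their distance in $G^*$. The new graph is $(c_1+\delta)$-safe, and the condition on $\operatorname{dist}_H(o,t)$ holds by symmetry. So it preserves a fraction $\delta^2/1100$ of every capture probability at speed $c_1+4\delta$.

*Proof of the upper bounds in Theorem 2.1.* Let $G_1\supseteq G^*$ be the graph left by Step 1. Its shortest paths between targets lie in $G_r$ and are no longer than those of $G^*$. The paths for close pairs are thus available in $G_r$, and it suffices to find a safe subgraph of $G_r$.

For $\lambda=\sqrt2$ we have $\theta=\lambda$, so Algorithm 1 makes no recursive calls. The proof of Proposition 4.1 then uses only that the path between $a$ and $b$ has length at most $\min\{d(a),d(b)\}$. Taking these paths in $G_1$ gives a $(1+1/\sqrt2)$-safe subgraph of $G_r$. If all penetration times equal $d$, every vertex of $G_r$ is within $d/2$ of a target, so $G_r$ itself is $3/2$-safe.

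In $G'$, keep the corridors of length at most $\sqrt2\,d_{\min}$. They include those between close targets and those from and to $o$. Every vertex reaches some target within $\sqrt2\,d_{\min}$ turns. From there, a target $t$ with $d(t)\le\sqrt2\,d_{\min}$ is reached directly within $d(t)$ turns. Any other target is reached through $o$ within $2d_{\min}$ turns. In both cases the total is at most $(1+\sqrt2)d(t)$. With equal penetration times, $G'$ itself is 2-safe. Lemma 4.2, with $\delta$ small enough, completes the proof. □

*Proof of Theorem 2.3(b).* If $c>1+1/\sqrt2$, run Algorithm 1 with $\lambda=\sqrt2$, which gives $O(k^2)$ paths. Otherwise, first put $\lambda=2c-2$. The inequality $\theta<2\lambda/c$ is equivalent to $(3\lambda+2)(\lambda-1)>0$. Hence

$$\log_\lambda\theta<1+\log_\lambda(2/c)\le r(c).$$

By continuity, $\log_\lambda\theta<r(c)$ still holds after a slight decrease of $\lambda$. Run Algorithm 1 with this smaller value, which gives $O_c(k^{r(c)+1})$ paths.

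In both cases, add the at most $k^2$ paths for close pairs, with $\delta=(c-1-\lambda/2)/4$. By Proposition 4.1 and Lemma 4.2, the resulting reduction works at speed $c$. □

## 5. Extending the Results

### 5.1. Reductions without Loss

Above the thresholds we have preserved a constant fraction of the capture probabilities. A larger speed preserves them in full.

**Proposition 5.1.** *For every covering strategy $\sigma$ on an undirected setting, some strategy $\tau$ on $G'$ has $p_t^3(\tau)\ge p_t^1(\sigma)$ for all $t$. With equal penetration times, speed $2$ suffices.*

*Proof.* Almost surely $\sigma$ visits an infinite sequence of targets $Y_0,Y_1,\dots$. Let $\tau$ visit the same sequence through the corridors of $G'$, waiting one turn when a target repeats. No leg takes longer than it does under $\sigma$. Each leg takes at most $2d_{\min}$ turns, and at most $d_{\min}$ if the penetration times are equal.

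A history of $\tau$ reveals only $Y_0,\dots,Y_j$, where $Y_j$ is the current target or destination. This is determined by the history of $\sigma$ up to its arrival at $Y_j$. So, with conditional probability at least $p_t^1(\sigma)$, the strategy $\tau$ visits $t$ within $d(t)$ turns after completing its current leg. □

For equal penetration times, the target reduction thus fails at every speed below $2$ and loses nothing at speed $2$.

### 5.2. Directed Graphs

The model of [1] allows one-way arcs. In that generality no speed compensates for the shortest-path reduction, even when the original protection is almost perfect.

**Proposition 5.2.** *For all $c\ge1$ and $0<\varepsilon<1$, there is a directed setting with two targets in which a Markovian strategy has $p_t^1\ge1-\varepsilon$ for both targets, while every strategy on $G_r$ is exposed at speed $c$.*

*Proof.* Take a directed cycle $a=u_0,u_1,\dots,u_m=b,a$ with $m>2c$. Add a vertex $z$, arcs from $u_1,\dots,u_{m-1}$ to $z$, and an arc from $z$ to $a$. The targets are $a$ and $b$, and $d(a)=2$.

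At $u_i$ with $i<m$, the patroller advances with probability $\varepsilon$. Otherwise it waits if $i=0$, and moves to $z$ if $i>0$. From $z$ and from $b$ it moves to $a$. This gives $p_a^1\ge1-\varepsilon$. The chain is irreducible, so a large enough $d(b)$ gives $p_b^1\ge1-\varepsilon$.

Step 1 deletes nothing, and Step 2 deletes $z$. A $c$-safe subgraph of $G_r$ would contain a path from $a$ to $b$, and hence $u_1$. But the distance from $u_1$ to $a$ in $G_r$ is $m>c\,d(a)$. □

## 6. Conclusions

For deterministic patrols, only the distances between targets matter. For randomized patrols, the rest of the map matters as well. On undirected graphs, the shortest-path reduction has speed threshold $1+1/\sqrt2$. A recursive reduction lowers the required speed to any value above $3/2$, and no deletion rule whose output size is independent of $n$ can go below $3/2$.

Three questions remain. The bounds of Theorem 2.3 differ by a factor $k$. The least speed at which the reductions lose nothing is determined here only for $G'$ with equal penetration times. Finally, the capture probabilities that we guarantee in the undirected examples are small, and the thresholds may be lower for undirected settings that admit almost perfect protection.

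## References

[1] N. Basilico, N. Gatti, F. Amigoni, A formal framework for mobile robot patrolling in arbitrary environments with adversaries, arXiv:0912.3275, 2009.

[2] N. Basilico, N. Gatti, F. Amigoni, Patrolling security games: Definition and algorithms for solving large instances with single patroller and single intruder, Artificial Intelligence 184–185 (2012) 78–123.

[3] N. Basilico, N. Gatti, Automated abstractions for patrolling security games, in: Proc. AAAI, 2011.

[4] H.-M. Ho, J. Ouaknine, The cyclic-routing UAV problem is PSPACE-complete, in: Proc. FoSSaCS, 2015.

[5] T. Brázdil, P. Hliněný, A. Kučera, V. Řehák, M. Abaffy, Strategy synthesis in adversarial patrolling games, arXiv:1507.03407, 2015.

[6] D. Klaška, A. Kučera, V. Musil, V. Řehák, Regstar: Efficient strategy synthesis for adversarial patrolling games, in: Proc. UAI, 2021.

[7] V. Kůr, V. Musil, V. Řehák, Memory assignment for finite-memory strategies in adversarial patrolling games, arXiv:2505.14137, 2025.

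[8] B. Kalyanasundaram, K. Pruhs, Speed is as powerful as clairvoyance, Journal of the ACM 47 (2000) 617–643.

[9] R. Krauthgamer, T. Zondiner, Preserving terminal distances using minors, in: Proc. ICALP, 2012; arXiv:1202.5675.

[10] K. Chandrasekaran, C. Chekuri, Q. Chen, W. Zhu, Improved lower bound for Steiner point removal, arXiv:2610.00177, 2026.

[11] F. T. Leighton, Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes, Morgan Kaufmann, 1992.

[12] D. Coppersmith, M. Elkin, Sparse sourcewise and pairwise distance preservers, SIAM Journal on Discrete Mathematics 20 (2006) 463–501.

[13] M. Elkin, A. Filtser, O. Neiman, Terminal embeddings, arXiv:1603.02321, 2016.
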